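# Approximating lot sizing with a rolling carbon emission constraint: a doubly exponential lower bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated single-item lot sizing when the average emission per unit is limited over every window of $R$ consecutive periods. The problem is known to be polynomial for $R=1$ and NP-hard when $R$ equals the horizon $T$. We show that it is NP-hard for $R=2$ with two supplying modes. Our main result is that, under the Exponential Time Hypothesis (ETH), no constant-factor approximation runs in time $f(R)\,|I|^{2^{o(R)}}$, where $|I|$ is the input length. This holds with one mode, unit demands and setup costs in $\{0,1\}$. For the same class, every constant factor is NP-hard to achieve when $R\le(\log T)^{1+\varepsilon}$. The reductions use time-varying emissions and large numbers. In contrast, with polynomially bounded integer data and unrestricted order sizes, an exponent $O(R)$ suffices for any fixed additive error.

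*Keywords:* Lot sizing; Carbon emission; Rolling window; Inapproximability

## 1. Introduction

An emission standard must specify the time span over which emissions are averaged. A longer span lets a company offset a polluting delivery with a clean one, but it also couples the decisions of different periods. This paper studies the computational price of that coupling.

Absi et al. [1] introduced lot-sizing models that limit the average emission per unit supplied. In their rolling model, ULS-RC, the limit applies to every window of $R$ consecutive periods. They give a polynomial dynamic program for $R=1$ and obtain NP-hardness from the case $R=T$. Later work treats fixed emissions [2] and production capacities [12] under the periodic constraint. Retel Helmrich et al. [14] give a fully polynomial approximation scheme for a single emission cap over the horizon. We know of no published complexity result for ULS-RC with a fixed $R\ge2$.

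One would expect dynamic programming to extend to short windows, at least approximately, since only the inventory and the last $R-1$ emissions have to be remembered. Indeed, Bienstock and Muñoz [7] approximate mixed-integer programs of small treewidth with an exponent linear in the width, provided that constraints may be slightly violated. Bienstock and Chen [6] show that finding a sparsest exact solution of a linear system is NP-hard at pathwidth two, but their reduction gives no constant gap. Large gaps are known for minimizing the number of violated linear constraints [3,4], on systems of unrestricted width.

We show that this expectation fails when the emission limit must be respected exactly. Under ETH, the *exponent* of the running time of any constant-factor approximation must grow exponentially with $R$. The proof has two parts:

- A rolling constraint with a single mode can simulate any linear system in which at most about $R/3$ variables are in use at a time.
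- A system of width $O(L)$ and size $2^{O(n/2^L)}$, for fixed $L$, can verify the square of an $n$-digit number so that any error raises the cost by at least one half.

The second part combines the evaluation step of Toom's multiplication algorithm [16] with the principle of concatenated codes [9]. Creating a gap by testing a quadratic identity through a code, without the PCP theorem, is also the approach of Bhattiprolu et al. [5], who do not control the width. We also use McCormick's inequalities [13] and a standard self-composition argument, as in [4].

Section 2 gives the model, and Section 3 treats $R=2$. Section 4 contains the simulation and Section 5 the main lower bounds. Section 6 shows that small data are easier. Section 7 concludes.

## 2. Mathematical programming model

There are $T$ periods and $M$ modes. Period $t$ has demand $d_t$ and unit holding cost $h_t$. Mode $m$ has setup cost $f_t^m$, unit cost $p_t^m$ and unit emission $e_t^m$. These data are nonnegative rationals, encoded in binary. We call $\bar e_t^m=e_t^m-E_t^{\max}$ the *rate* of the mode, where $E_t^{\max}$ is the limit per unit. Any rational rates can be realized with a constant limit, so we specify only the rates.

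A plan chooses quantities $x_t^m\ge0$. Its excess emission in period $t$ is $E_t=\sum_m\bar e_t^mx_t^m$, and we put $C_t=E_1+\dots+E_t$. With $s_0=C_0=0$, problem ULS-RC is

$$
\begin{aligned}
\min\ &\sum_{t,m:\,x_t^m>0}(f_t^m+p_t^mx_t^m)+\sum_t h_ts_t\\
\text{s.t. }\ &s_t=s_{t-1}+\sum_m x_t^m-d_t\ge0, && t=1,\dots,T,\\
&C_t\le C_{t-R}, && t=R,\dots,T.
\end{aligned}
$$

The window ending at $t$ *contains* periods $t-R+1,\dots,t$. Its *endpoints* are $t-R$ and $t$, and its *slack* is $C_{t-R}-C_t$. A $\rho$-approximation returns a feasible plan of cost at most $\rho\cdot\mathrm{OPT}$. Logarithms are in base 2.

The formulation in [1] also bounds each order by the remaining demand. Our lower bounds hold with or without this bound, because the plans we construct satisfy it and the converse arguments do not use it.

We need a standard fact [15, Chapter 10].

**Property 1.** *There is a polynomial $\varphi$ with the following property. If a rational linear program of encoding length at most $n$ has a finite optimum, then it has an optimal solution with entries bounded by $2^{\varphi(n)}$ in absolute value. Moreover, its optimal value is zero or at least $2^{-\varphi(n)}$ in absolute value.*

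## 3. The ULS-RC problem with a window of two periods

**Theorem 1.** *ULS-RC is NP-hard for $R=2$ and $M=2$.*

**Proof.** We reduce from Subset Product, which is NP-complete [10]: given positive integers $a_1,\dots,a_n,b$, is $b$ the product of some of the $a_i$? Put $\gamma_0=1/(2\prod_i a_i)$.

The horizon consists of an initial block of one period, blocks $1,\dots,2n$ of three periods each, and a final block of one period. Each block has a single unit of demand, in its last period. The rates are as follows:

- The initial period has rate $-\gamma_0$ and the final period has rate $\gamma_0b$.
- Each three-period block has rates $(2,-2,-1)$.
- The two modes are identical, except that mode 2 has rate $-a_i$ in the last period of block $2i$.

Mark every window except those formed by the last two periods of a three-period block. Unmarked windows are always feasible. Let $\pi_t\le2$ be the number of marked windows containing $t$, and let $P=2\max|\bar e_t^m|$.

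All setups cost 1, and $p_t^m=H(P-\pi_t\bar e_t^m)\ge0$ for a large number $H$. Holding costs are $H$ at the end of each block and zero elsewhere. The cost of a feasible plan is then its number of setups plus $HP(2n+2)+H\Phi$, where

$$
\Phi=Ps_T+\sum(\text{slacks of marked windows})+\sum(\text{inventories at block ends})\ge0 .
$$

We ask for a plan of cost at most $HP(2n+2)+T$. Such a plan has at most $T$ setups and $\Phi\le T/H$. For fixed setups, minimizing $\Phi$ is a linear program that does not involve $H$. By Property 1, we can choose $H$ of polynomial length so that the question becomes whether some plan has $\Phi=0$ and at most $T$ setups.

Suppose $\Phi=0$, and let $-\gamma_j$ be the excess emission in the last period of block $j$. Tightness forces the quantities in block $j$ to be
$$(\gamma_{j-1}/2,\ \gamma_{j-1}/2,\ 1-\gamma_{j-1}).$$
Hence $\gamma_{2i-1}=1-\gamma_{2i-2}$ and $\gamma_{2i}=c_i\gamma_{2i-2}$, where $c_i\in[1,a_i]$ depends on the mix of modes. Thus $0<\gamma_{2i}\le1/2$, and every period has a positive order. With at most $T$ setups no period mixes modes, so $c_i\in\{1,a_i\}$. Tightness of the last window gives $\prod_i c_i=b$.

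Conversely, if $c_i\in\{1,a_i\}$ and $\prod_ic_i=b$, these quantities form a feasible plan with $\Phi=0$ and $T$ setups. □

## 4. The ULS-RC problem with a single mode

A *system* $S$ is a sequence of inequalities
$$\ell_j(z)=b_j+\sum_v a_{jv}z_v\ge0,\qquad j=1,\dots,N,$$
with integer coefficients and real variables. Each inequality is *hard* or *soft*. A solution must satisfy the hard ones, and its cost is the number of soft ones that it violates. The minimum cost is $\mathrm{opt}(S)$, which is infinite if there is no solution. An equation stands for two hard inequalities.

Each variable has a *lifetime*, an interval of indices containing every $j$ in which it occurs. The *width* of $S$ is the largest number of variables alive at one index.

Call an instance of ULS-RC *elementary* if it is feasible and has one mode, unit demands, zero unit costs, setup costs in $\{0,1\}$ and holding costs in $\{0,H\}$ for some $H$.

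**Theorem 2.** *Let $S$ have $N$ inequalities and width at most $w$. Given integers $R\ge3w+7$ and $\Gamma\ge1$, one can construct an elementary instance with window $R$ and horizon $T=(3N+2)R$ such that*
$$\min(\mathrm{OPT},\Gamma)=\min(\mathrm{opt}(S),\Gamma).$$
*The construction takes time polynomial in $R$, $\log\Gamma$ and the length of $S$.*

The idea is to choose the rates so that a positive combination of certain window slacks is identically zero. These windows must then be tight, and so they carry values forward in time.

**Proof.** Add a variable $z_0$, alive throughout, and substitute $z_v-z_0$ for every other $z_v$. Now $\sum_v a_{jv}=0$ for all $j$. By Property 1 we can compute a number $Z\ge1$ such that $S$, if solvable, has an optimal solution with $z_0=0$ and all $|z_v|\le Z$. Put $B=4Z+2\max_j|b_j|$.

*Layout.* Arrange the periods in rows $r=0,\dots,3N+1$, writing $(r,c)$ for period $rR+c$, $1\le c\le R$. Since lifetimes are intervals, we can assign the variables to *tracks* $1,\dots,w+1$ so that lifetimes on one track are disjoint. Track $i$ uses columns $3i+1$, $3i+2$ and $3i+3$. The periods in its middle column are called *anchors*.

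Variable $z_0$ *occupies* rows $1,\dots,3N+1$ of its track. Any other variable, with lifetime $[j,j']$, occupies rows $3j-1,\dots,3j'$. If $z_v$ occupies row $r$ of track $i$, the window ending at $(r,3i+2)$ *belongs to* $z_v$ and has weight

$$
\mu_{rv}=\begin{cases}1+\max(a_{jv},0)&\text{if } r=3j-1,\\ 1+\max(-a_{jv},0)&\text{if } r=3j,\\ 1&\text{otherwise.}\end{cases}
$$

Windows of different variables share no endpoint. Because $\sum_va_{jv}=0$, rows $3j-1$ and $3j$ have the same total weight, which we call $W_j$. Let $\pi_t$ be the total weight of the windows containing period $t$, and let $P=\max_t\pi_t$. The windows of $z_0$ ensure that $\pi_t\ge1$ in rows $1,\dots,3N$.

*Nominal emissions.* Let $n_{ri}$ count the unoccupied rows of track $i$ among $1,\dots,r$. Define $\bar C_t$ by Table 1, with $\bar C_0=0$, and put $\bar E_t=\bar C_t-\bar C_{t-1}$.

**Table 1.** Nominal cumulative emissions.

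| Column $c$ | $\bar C_{(r,c)}$ |
|---|---|
| $1$ | $-(r+1)B$ |
| $2$, when $r=3j-1$ | $-3jB+b_j/W_j$ |
| $2$ in other rows, $3$, and $c>3w+6$ | $-rB$ |
| $3i+1$ | $-n_{ri}B-(P(3N+2)+r)B$ |
| $3i+2$ | $-n_{ri}B$ |
| $3i+3$ | $-n_{ri}B+(3N+2-r)B$ |

From the table, the nominal slack $\bar C_{t-R}-\bar C_t$ is:

- zero for the weighted windows and for $t=R$;
- $b_j/W_j$ for $t=(3j,2)$, which we call the *test window* of $j$;
- at least $B$ for every other window.

*The instance.* The following pairs of consecutive periods are *open*:

- $(r,3i+2),(r,3i+3)$, for every track $i$ and $1\le r\le3N$;
- $(3j,2),(3j,3)$, for every soft inequality $j$.

Outside the open pairs, set $\bar e_t=\bar E_t$. On an open pair $t,t+1$, set
$$
\Theta_t=\pi_t\bar E_t+\pi_{t+1}\bar E_{t+1}>0,\qquad
\bar e_t=\frac{\Theta_t}{2\pi_t},\qquad \bar e_{t+1}=\frac{\Theta_t}{2\pi_{t+1}} .
$$
The setup cost is 1 in period $(3j,3)$ for soft $j$, and zero elsewhere. The holding cost is zero in the first period of each open pair, and $H$ elsewhere. The instance is feasible, since $\bar e_1=-B$ allows everything to be ordered in period 1.

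Call a plan *regular* if it meets all demands and pays no holding cost. Apply Property 1 to the total inventory in the periods with $h_t=H$, for fixed setups. It gives an $H$ of polynomial length such that any feasible plan of cost below $\Gamma$ can be replaced by a feasible regular plan with no additional setup.

A plan is regular exactly when $x_t=1$ outside the open pairs, while $x_t+x_{t+1}=2$ and $x_t\ge x_{t+1}\ge0$ on each open pair. Equivalently, $E_t=\bar E_t$ with $x_t=1$ outside the open pairs, and each open pair satisfies
$$
\pi_tE_t+\pi_{t+1}E_{t+1}=\Theta_t,\qquad \pi_tE_t\ge\pi_{t+1}E_{t+1}\ge0. \tag{1}
$$

*From a plan to a solution.* Take a feasible regular plan and put $\delta_t=C_t-\bar C_t$. If $\tau$ is not the first period of an open pair, (1) gives
$$
\sum_{t\le\tau}\pi_t(\delta_t-\delta_{t-1})=0. \tag{2}
$$
For $\tau=T$, the left side is minus the weighted sum of the slacks of the weighted windows, since their nominal slacks are zero. All these windows are therefore tight. Hence $\delta$ has one common value at the endpoints of the windows of $z_v$, and we assign this value to $z_v$.

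Now take $\tau=(r,c)$ equal to $(3j-1,2)$ or $(3j,3)$, and expand (2) window by window. Completed windows contribute zero, and the weighted windows containing $\tau$ are exactly those of row $r$. Thus $\sum_v\mu_{rv}(\delta_\tau-z_v)=0$. Subtracting the two cases gives
$$
\delta_{(3j-1,2)}-\delta_{(3j,3)}=\frac1{W_j}\sum_v a_{jv}z_v .
$$
Suppose that $j$ is hard, or that $j$ is soft and its setup is not paid. Then $E_{(3j,3)}=0=\bar E_{(3j,3)}$, so $\delta_{(3j,2)}=\delta_{(3j,3)}$. The test window then has slack $\ell_j(z)/W_j$, which forces $\ell_j(z)\ge0$. So $z$ is a solution that costs no more than the plan.

*From a solution to a plan.* Take an optimal $z$ with $z_0=0$ and $|z_v|\le Z$. Give each weighted window the value of its variable. Let $A_t$ be the weighted average of the values of the windows containing $t$, or zero if there are none. Define
$$
\delta_t=\begin{cases}z_v&\text{if $t$ is an endpoint of a window of $z_v$,}\\0&\text{if $t$ is any other anchor,}\\A_t&\text{if $t$ is not an anchor,}\end{cases}
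$$
with $\delta_0=0$, and put $C_t=\bar C_t+\delta_t$. Then $|\delta_t|\le Z$, and $\delta$ vanishes in rows $0$ and $3N+1$. If $t<T$ is not an anchor, then $A_t=A_{t+1}$. It follows that $E_t=\bar E_t$ except on the open pairs of the tracks.

Consider such a pair $t,t+1$. A weighted window containing exactly one of its periods has endpoint $t$, and hence value $\delta_t$. Therefore
$$\pi_t(\delta_t-A_t)=\pi_{t+1}(\delta_t-A_{t+1}).$$
Since $\delta_{t-1}=A_t$ and $\delta_{t+1}=A_{t+1}$, this is the equation in (1). The inequalities in (1) follow from $E_t\ge P(3N+2)B$ and $0\le E_{t+1}\le(3N+2)B$.

On the pair of a soft inequality $j$, the emissions are $(B,0)$ and the quantities are $(2,0)$, so no setup is paid. If $\ell_j(z)<0$, change these quantities to $(1,1)$. This costs one setup, lowers $C_{(3j,2)}$ by $B/2$ and changes no other $C_t$.

It remains to check the windows. The weighted windows and the first window are tight. The test window of $j$ has slack $\ell_j(z)/W_j\ge-|b_j|-2Z\ge-B/2$ before the change, so it is feasible afterwards. Every other slack is at least $B-2Z-B/2\ge0$. We have a feasible regular plan of cost $\mathrm{opt}(S)$. □

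## 5. Approximating the ULS-RC problem with a short window

### 5.1. A narrow system that verifies a square

Fix integers $D\ge2$, $L\ge1$ and $K\ge2$. Put $J=4DL$ and $F_l=K^{D^l}J^{2D}$ for $0\le l\le L$.

**Lemma 1.** *There is a system $Q(z,q)$ with two distinguished variables, width $O(DL)$, $O(KJ^{L+2D})$ inequalities and coefficients at most $F_L^2$ in absolute value, such that:*

1. *every solution costs at least $J^L$;*
2. *every solution with $q\ne z^2$ costs at least $\frac32J^L$;*
3. *for every integer $0\le z<F_L$, the pair $(z,z^2)$ extends to a solution of cost $J^L$.*

**Proof.** We construct systems $Q_0,\dots,Q_L$. System $Q_l$ will satisfy 1 and 3 with $l$ in place of $L$, and will cost at least $J^l+(J-2D)^l$ whenever $q\neq z^2$.

System $Q_0$ has a variable $\lambda_a$ for each integer $0\le a<F_0$, with a hard inequality $\lambda_a\ge0$ and a soft inequality $\lambda_a\le0$. It requires
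$$
\sum_a\lambda_a=1,\qquad \sum_a a\lambda_a=z,\qquad \sum_a a^2\lambda_a=q .
$$
Accumulating the three sums together, one index at a time, gives constant width. The cost is the number of positive $\lambda_a$. It is at least 1, and it equals 1 only if $q=z^2$. Taking $\lambda_z=1$ gives property 3.

For $l\ge1$, let $\beta=K^{D^{l-1}}J^2$, so that $\beta^D=F_l$. Introduce as variables the coefficients of polynomials $X$ and $Y$ of degrees at most $D-1$ and $2D-2$. Require
$$z=X(\beta),\qquad q=Y(\beta).$$
Then, for $j=1,\dots,J$ in turn, require $z_j=X(j)$ and $q_j=Y(j)$, and append a new copy of $Q_{l-1}(z_j,q_j)$. All these equations are linear in the variables. Only one copy is alive at a time, so the width grows by at most $3D+1$.

Each copy costs at least $J^{l-1}$. If $q\ne z^2$, the polynomial $Y-X^2$ is nonzero and has fewer than $2D$ roots. At least $J-2D$ copies then have $q_j\ne z_j^2$, and the total cost is at least $J^l+(J-2D)^l$.

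If $z$ is an integer in $[0,F_l)$, take its digits in base $\beta$ as the coefficients of $X$, and take $Y=X^2$. Each $X(j)$ is a nonnegative integer below $\beta J^D\le F_{l-1}$, so property 3 follows by induction.

Let $Q=Q_L$. Property 2 holds because $(1-2D/J)^L=(1-\frac1{2L})^L\ge\frac12$. There are $J^L$ copies of $Q_0$, and they dominate the number of inequalities. The coefficient bound is immediate from the construction. □

### 5.2. The reduction

**Lemma 2.** *Let systems $S,S'$ have widths $w,w'$, have $N,N'$ inequalities, and have optimal values at least 1. One can construct a system of width at most $w+w'+1$, with at most $N(N'+2)$ inequalities, whose optimal value is $\mathrm{opt}(S)\,\mathrm{opt}(S')$.*

**Proof.** Replace each soft inequality $\ell\ge0$ of $S$ by the hard inequalities $y\ge0$ and $\ell+y\ge0$, with a new variable $y$. Follow them by a new copy of $S'$ in which every constant term is multiplied by $y$.

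If $\ell<0$, then $y>0$. Dividing the variables of the copy by $y$ gives a solution of $S'$, so the copy costs at least $\mathrm{opt}(S')$. Conversely, take $y=\max(0,-\ell)$ and fill the copy with $y$ times an optimal solution of $S'$. A copy with $y=0$ costs nothing. □

Recall that Subset Sum asks whether $\sum_{i=1}^na_i\xi_i=b$ has a solution $\xi\in\{0,1\}^n$.

**Lemma 3.** *There is an absolute integer constant $c_0$ with the following property. Take a Subset Sum instance with $n$ items, and integers $D\ge2$, $L,g,k\ge1$ and $R\ge c_0kDL$. Put*
$$
J=4DL,\qquad \kappa=(gJ^L)^k,\qquad \Psi=n+gJ^{L+2D}\,3^{\lceil n/(gD^L)\rceil}.
$$
*One can construct an elementary instance with window $R$ and $\kappa\le T\le R(c_0\Psi)^k$ such that:*

- *$\mathrm{OPT}=\kappa$ if the answer is yes;*
- *$\mathrm{OPT}\ge(1+\frac1{2g})^k\kappa$ if the answer is no.*

*The construction time is bounded by a fixed polynomial in $T$ and the length of the Subset Sum instance.*

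**Proof.** Use variables $0\le\xi_i\le1$, and impose $\sum_i a_i\xi_i=b$ through a running sum. Split the items into $g$ consecutive groups of size at most $\lceil n/g\rceil$. We show that one square per group forces all its variables to be binary.

Number the items of a group $1,\dots,n'$. Starting from $z_0=q_0=0$, and with $c_i=3^{i-1}$, impose the hard constraints
$$
\begin{gathered}
z_i=z_{i-1}+c_i\xi_i,\qquad q_i=q_{i-1}+2c_iu_i+c_i^2\xi_i,\\
u_i\ge0,\qquad u_i\ge z_{i-1}-\tfrac{c_i-1}{2}(1-\xi_i).
\end{gathered}
$$
If $\xi$ is binary, then $0\le z_{i-1}\le(c_i-1)/2$. So $u_i=\xi_iz_{i-1}$ is feasible and gives $q_i=z_i^2$, with $z_{n'}$ an integer in $[0,3^{n'})$.

For an arbitrary solution, combine the two inequalities on $u_i$ with weights $1-\xi_i$ and $\xi_i$. This gives $u_i-\xi_iz_{i-1}\ge-\frac{c_i-1}2\xi_i(1-\xi_i)$. Hence
$$
(q_i-z_i^2)-(q_{i-1}-z_{i-1}^2)
=2c_i(u_i-\xi_iz_{i-1})+c_i^2\xi_i(1-\xi_i)\ge c_i\xi_i(1-\xi_i).
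$$
Summing over $i$ shows that $q_{n'}=z_{n'}^2$ only if the whole group is binary.

After each group, append $Q(z_{n'},q_{n'})$ with $K=3^{\lceil n/(gD^L)\rceil}$, so that $F_L\ge3^{n'}$. The resulting system has width $O(DL)$ and $O(\Psi)$ inequalities. By Lemma 1, its optimal value is $gJ^L$ for a yes-instance. For a no-instance, every solution has a nonbinary group and so costs at least $(g+\frac12)J^L$.

Apply Lemma 2 $k-1$ times, and then Theorem 2 with $\Gamma=2^k\kappa$. The final system has at least $\kappa$ soft inequalities, so $T\ge\kappa$. Its coefficients have polynomial length, because $\log F_L$ is polynomial in $\Psi$ and Lemma 2 does not enlarge coefficients. □

### 5.3. Lower bounds

ETH states that, for some $\alpha_0>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\alpha_0n})$. By the sparsification lemma [11] and the textbook reduction to Subset Sum [8], ETH gives an $\alpha>0$ such that Subset Sum with $n$ numbers of $O(n)$ bits cannot be solved in time $O(2^{\alpha n})$.

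**Theorem 3.** *Assume ETH. There are constants $c>0$ and $R_0$ such that the following hold for elementary instances.*

*(a) For every $\rho\ge2$ and every sufficiently large fixed $R$, no $\rho$-approximation runs in time $O\big(|I|^{2^{cR/\log\rho}}\big)$.*

*(b) For every fixed $R\ge R_0$ and $0<\varepsilon\le1/3$, no $(1+\varepsilon)$-approximation runs in time $O\big(|I|^{2^{cR}/\varepsilon}\big)$.*

*In particular, no constant-factor approximation runs in time $f(R)\,|I|^{2^{o(R)}}$, for any function $f$.*

**Proof.** Fix $g$, $k$ and $R\ge2c_0k$. Apply Lemma 3 with $D=2$ and $L=\lfloor R/(2c_0k)\rfloor$. For an absolute constant $a$, both the construction time and $|I|$ are at most
$$n^{O(1)}\,3^{akn/(g2^L)}.$$
An algorithm with ratio below $(1+\frac1{2g})^k$ decides the Subset Sum instance. Suppose that it runs in time $O(|I|^\theta)$ with $\theta\ge1$. Since $n^{O(1)}3^{\alpha n/2}=O(2^{\alpha n})$, ETH requires
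$$
\theta>\frac{\alpha}{2a}\cdot\frac{g\,2^L}{k}. \tag{3}
$$
Let $c=1/(7c_0)$.

For (a), take $g=1$ and $k=\lceil2\log\rho\rceil\le3\log\rho$. Then $(3/2)^k>\rho$, and the right side of (3) exceeds $2^{cR/\log\rho}$ for large $R$.

For (b), take $k=1$ and $g=\lfloor1/(3\varepsilon)\rfloor\ge1/(6\varepsilon)$. Then $1/(2g)>\varepsilon$, and the right side of (3) exceeds $2^{cR}/\varepsilon$ once $R$ is above a constant independent of $\varepsilon$. □

When the window grows slowly with the horizon, the same reduction gives NP-hardness.

**Theorem 4.** *Fix $\varepsilon>0$ and consider elementary instances with $R\le(\log T)^{1+\varepsilon}$.*

*(a) Approximation within any constant factor is NP-hard.*

*(b) Under ETH, no polynomial-time algorithm has ratio $T^{c'/\log\log T}$, for some absolute constant $c'>0$.*

**Proof.** We may assume that $\varepsilon\le1/2$ and that $n$ is large. Apply Lemma 3 with $g=1$, $L=\lceil\log n/\log D\rceil$ and $R=c_0kDL$. Then $D^L\ge n$, so $T\ge\kappa\ge n^k$.

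For (a), take $D=\lceil(\log n)^\varepsilon\rceil$ and any constant $k$. Both $L$ and $D$ are $O(\log n/\log\log n)$, and $\log J=O(\log\log n)$. Hence $\Psi=n^{O(1)}$ and the reduction is polynomial. Moreover $R=o((\log n)^{1+\varepsilon})$, and the gap is $(3/2)^k$.

For (b), take $D=\lceil\sqrt{\log n}\,\rceil$ and $k=\lceil\sqrt n\,\rceil$. Again $\Psi=n^{O(1)}$, so $\log T=\Theta(\sqrt n\log n)$ and the reduction takes time $2^{o(n)}$. The window is $O(\sqrt n\,(\log n)^{3/2})$, which is at most $(\log T)^{1+\varepsilon}$. The gap is $(3/2)^k=T^{\Omega(1/\log\log T)}$. □

## 6. A dynamic program for the ULS-RC problem with small data

The next result shows that Theorem 3 needs large numbers. It concerns the model of Section 2, in which an order may exceed the remaining demand.

**Theorem 5.** *Suppose that a feasible instance has integer demands, costs and rates of absolute value at most $U\ge2$. For $0<\varepsilon\le1$, a feasible plan of cost at most $\mathrm{OPT}+\varepsilon$ can be found in time $(TMU/\varepsilon)^{O(R)}$.*

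**Proof.** Let $\Delta=\sum_td_t$, and take an optimal plan. Truncate orders of nonnegative rate at $\Delta$, and orders of negative rate at $RMU\Delta$. Any truncated order still covers all demand. A truncated order of negative rate offsets all positive emissions in any window containing it. So the plan remains feasible, and its cost does not increase.

Let $1/\eta=\lceil4T^2M^2RU^2/\varepsilon\rceil$. Round every order up to a multiple of $\eta$, and add $RMU\eta$ to every nonzero order of negative rate. Rounding adds at most $RMU\eta$ to the emission of a window. A window whose emission increases contains a nonzero order of positive rate, and therefore also one of negative rate, whose addition compensates. No setup is added. The extra quantity is at most $2TM^2RU\eta$, and each extra unit costs at most $2TU$, so the cost rises by at most $\varepsilon$.

In this plan, all orders, inventories and emissions are multiples of $\eta$ bounded by a polynomial in $TMU$. The best plan of this kind is found by dynamic programming over periods and modes. The state consists of the inventory and the excess emissions of the current period and of the previous $R-1$ periods. □

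## 7. Conclusion and further research directions

Unless P = NP, the polynomial algorithm for the periodic constraint does not extend to a window of two periods. Under ETH, even a constant-factor approximation needs a running-time exponent $2^{\Omega(R)}$, although the natural state has only $R$ coordinates.

Our bounds do not exclude a polynomial-time approximation scheme for each fixed $R$. Theorem 3(b) says that, for large $R$, its exponent would have to be at least $2^{\Omega(R)}/\varepsilon$. Whether such a scheme exists is open. The reductions also rely on time-varying rates, and it would be interesting to know how much of the difficulty remains with stationary modes.
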